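# On the Limits of Linearization by Spatial Averaging: A Sharp Criterion for Heterogeneous ρ-Mixing Populations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Macroscopic recordings of large nonlinear networks are often predicted as well by linear models as by nonlinear ones. Ahmed, Ahmed and Nozari have explained this through the central limit theorem for ρ-mixing populations. A Gaussian limit, however, describes the average only at a fixed precision, while a nonlinear predictor can use finer detail. In this work we determine the precision down to which linearity is guaranteed. Consider a sequence of bounded subsystems with nondegenerate, regularly growing block variances and ρ-mixing coefficients at most $r(n)$. The sum of $N$ of them is read by a sensor whose noise is as large as the fluctuation of $k$ of them, where $1\ll k\ll N$. *We show that the mean-square advantage of nonlinear over linear one-step prediction is asymptotically at most a constant times $\Lambda=\sum_{n=k}^N r(n)^2/n$. For every rate with $\inf_n r(2n)/r(n)>0$, we construct a population whose advantage is asymptotically at least a constant times $\min\{1,\Lambda\}$ along a subsequence.* For such rates, linearity at all of these resolutions is guaranteed exactly when $\sum_n r(n)^2/n<\infty$. When $\Lambda$ is unbounded, the example has a macroscopic variable of which linear models explain none of the variance and, along a subsequence, a nonlinear model explains asymptotically all. It consists of identical, uncoupled, finite-state subsystems driven by spatially heterogeneous noise.

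## 1 Introduction

Sensors in large-scale systems usually report averages over many microscopic units. The dynamics of these averages can be much simpler than those of the units. Resting-state brain recordings, for instance, are described remarkably well by linear models, although neurons are strongly nonlinear [2].

Ahmed, Ahmed and Nozari [1] proposed a general explanation. If the subsystems form a ρ-mixing sequence, then the normalized averages of their states, noises and next states are asymptotically jointly Gaussian, and Gaussian regression is linear. No rate of mixing is required beyond a condition on the growth of variances.

This explanation needs a qualification, because convergence in distribution does not imply convergence of conditional expectations. The difficulty disappears when the averages are read with a fixed amount of noise. It returns when the sensor becomes more precise as the population grows. Our goal is to find out how far the linearity result of [1] can be pushed in that direction.

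#### Literature Review

The linearizing effect of averaging was first analyzed for independent, identical subsystems in [3]. It was extended to heterogeneous mixing populations in [1, Thm 4.8], and conditioning on balls was considered for independent subsystems in [1, Thm 4.13]. The same paper suggests $1/n$ as the rough boundary for the decay of correlations. That suggestion concerns the growth of variances. We take regular variance growth as given and ask for the boundary of linearity itself.

Expectations conditional on sums of independent variables are a classical subject [4]. The discontinuity of estimation errors under weak convergence, and its removal by additive noise, are studied in [5]. The central limit theorem (CLT) under ρ-mixing goes back to Ibragimov [6]; see [7] for recent refinements. Wasserstein rates for weakly dependent sums are given in [8, 9]. Such a rate says nothing at resolutions finer than the error, and the ρ-mixing result of [8] needs much faster decay than is considered here.

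Closest to our upper bound are entropic CLTs, which began with independent summands [10]. Johnson [11] treats stationary strongly mixing sums perturbed by a fixed amount of Gaussian noise, and removes the noise under an additional hypothesis on Fisher information. Bobkov and Marsiglietti [12] allow vanishing noise for independent summands. To our knowledge, no sharp condition was known for dependent, nonstationary summands with vanishing noise.

Our construction uses the lacunary CLT of Salem and Zygmund [13]. The principle that small biases at many scales accumulate through their squares is familiar from Kakutani's dichotomy [14] and from Carleson's square-integrability condition for absolute continuity [15].

#### Statement of Contributions

*First*, we prove an entropic CLT for bounded, nonstationary ρ-mixing vectors with nondegenerate, regularly growing block variances. At the resolution of $k$ subsystems, the entropy deficit of the sum is asymptotically at most a constant times $\sum_{n=k}^N r(n)^2/n$ (Theorem 4.6). *Second*, we deduce the same bound on the advantage of nonlinear prediction, for any centered sensor noise with a density and finite variance (Theorem 4.7). *Our third and main contribution* is a matching example for every doubling rate $r$, valid along a subsequence of population sizes (Theorem 5.3). It satisfies the standing assumptions (A1)–(A5) of [1]. *Finally*, for doubling rates we obtain a necessary and sufficient condition for guaranteed linearization. We also show that ρ-mixing without a rate guarantees linearity at no vanishing resolution, however slowly it vanishes (Corollary 5.4).

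## 2 Notation

We write $|\cdot|$ for the Euclidean norm or the cardinality of a set, $\|\cdot\|_p$ for the $L^p$ norm, and $\preceq$ for the semidefinite order. Differential entropy is $H$, relative entropy is $D(\cdot\|\cdot)$, and $\Phi$ is the standard normal distribution function. For centered random vectors, $\operatorname{mmse}(U|V)$ and $\operatorname{lmmse}(U|V)$ are the least mean-square errors in predicting $U$ by arbitrary and by linear functions of $V$.

For a sequence $\{z_i\}$ and an interval $I$ of indices, $S_I=\sum_{i\in I}z_i$, $S_n=S_{[1,n]}$, and $\varphi_I$ is the characteristic function of $S_I$. Positive constants $c,C$ may change from line to line.

## 3 Preliminaries: Mixing Sequences

**Definition 3.1** ***(Mixing rate).*** For σ-algebras $\mathcal A,\mathcal B$, let $\rho(\mathcal A,\mathcal B)$ be the supremum of the correlations between square-integrable $\mathcal A$-measurable and $\mathcal B$-measurable variables. For a sequence $\{z_i\}_{i\ge1}$, let
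$$\varrho(n)=\sup_j\rho\big(\sigma(z_i:i\le j),\ \sigma(z_i:i\ge j+n)\big).$$
A *rate* is a nonincreasing function $r:\mathbb N\to(0,1]$ that tends to $0$. It is *doubling* if $r(2n)\ge c_0r(n)$ for all $n$ and some $c_0>0$. We put
$$\Lambda(k,N)=\sum_{n=k}^N\frac{r(n)^2}{n}.\qquad\square$$

We use two known facts. The first is the theorem of Csáki and Fischer [16, Thm 5.1]: if the σ-algebras $\mathcal A_i\vee\mathcal B_i$ are independent, then
$$\rho\Big(\bigvee_i\mathcal A_i,\bigvee_i\mathcal B_i\Big)=\sup_i\rho(\mathcal A_i,\mathcal B_i).\tag{1}$$

The second concerns $v(n)=nh(n)$, where $h>0$ is slowly varying in Karamata's sense [17, Thms 1.2.1, 1.5.6, 1.5.12]. In the terminology of [1], $h$ plays the role of the residual factor. We have $v(m)/v(n)\to t$ when $m/n\to t>0$, and
$$v(m)/v(n)\le2(m/n)^{1/2}\quad\text{for all large }m\text{ and all }n\ge m.\tag{2}$$
Moreover, $L(\delta)=\min\{n:v(n)\ge\delta^2\}$ satisfies
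$$v(L(\delta))\sim\delta^2,\qquad L(t\delta)\sim t^2L(\delta),\qquad L\big(\sqrt{v(n)}\big)\sim n.\tag{3}$$

**Definition 3.2** ***(Regular sequence).*** A sequence of centered vectors $z_i\in\mathbb R^d$ is *regular with rate $r$* if $|z_i|\le M$ for some $M$, $\varrho\le r$, and
$$c_1v(|I|)\,\mathrm{Id}\preceq\operatorname{Cov}(S_I)\preceq C_1v(|I|)\,\mathrm{Id}$$
for some $c_1,C_1>0$ and all sufficiently long intervals $I$. $\square$

In Sections 3 and 4, constants depend only on $d,c_1,C_1$ unless stated otherwise. The meaning of "large" may depend on all the data. The next lemma follows from standard blocking arguments, as in [6].

**Lemma 3.3** ***(Basic properties of regular sequences).*** *For a regular sequence the following hold.*

*(i) For each $p\ge2$, $\|S_I\|_p\le C_p\sqrt{v(|I|)}$ for all long $I$.*

*(ii) Along any subsequence on which $\operatorname{Cov}(S_n)/v(n)\to\Sigma$, we have $S_n/\sqrt{v(n)}\xrightarrow{d}\mathcal N(0,\Sigma)$.*

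*(iii) There is $\theta_0>0$, which may depend on all the data, such that for all long $I$,*
$$1-|\varphi_I(\theta)|^2\ge c\min\{1,v(|I|)|\theta|^2\}\qquad(|\theta|\le\theta_0).$$

*Proof.* (i) Let $a_p(n)=\sup_{|I|=n}\|S_I\|_p/\sqrt{v(n)}$, which is finite. The case $p=2$ is assumed, and we pass from $p$ to $2p$. Split $I$ into two intervals $I',I''$ of equal length $n'$, separated by $m$ or $m+1$ indices. For $x,y\ge0$,
$$(x+y)^{2p}\le\tfrac54(x^{2p}+y^{2p})+C_px^py^p,$$
and mixing gives
$$\mathbb E|S_{I'}|^p|S_{I''}|^p\le v(n')^p\big(a_p(n')^{2p}+r(m)a_{2p}(n')^{2p}\big).$$
Fix $m$ with $C_pr(m)\le1/2$. The sum over the gap is bounded and $v(n')/v(n)\to1/2$, so
$$a_{2p}(n)\le(2^{-1/2}+o(1))\big(3^{1/(2p)}a_{2p}(n')+C_p'a_p(n')\big)+o(1).$$
Since $3^{1/4}<\sqrt2$, the sequence $a_{2p}$ is bounded and $\limsup a_{2p}\le C_p''\limsup a_p$.

(ii) Fix $b$ and $m$. Apart from boundedly many indices, split $[1,n]$ into $b$ equal blocks separated by gaps of length $m$. Normalize by $\sqrt{v(n)}$ and fix a frequency. Replacing the blocks by independent copies changes the characteristic function and the covariance by $O(br(m))$. By (i) and Taylor's formula, the characteristic function of each block is within $O(b^{-3/2})$ of the Gaussian one with the same covariance. The total error is $O(br(m)+b^{-1/2})+o(1)$. Let $n$, then $m$, then $b$ tend to infinity.

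(iii) Put $s=|\theta|\sqrt{v(|I|)}$ and let $S_I'$ be an independent copy of $S_I$. By (i),
$$1-|\varphi_I(\theta)|^2=\mathbb E\big[1-\cos\theta^T(S_I-S_I')\big]\ge c_1s^2-Cs^4.$$
This proves the claim for $s\le s_0$, a small constant.

Suppose $s>s_0$. If $\theta_0$ is small, then, since $v(n+1)/v(n)\to1$, there is a long initial segment $I'\subset I$ with $s_0/2\le|\theta|\sqrt{v(|I'|)}\le s_0$. Hence $|\varphi_{I'}(\theta)|\le1-c$. Deleting the next $m$ indices of $I$, or as many as remain, gives
$$|\varphi_I(\theta)|\le1-c+4r(m)+mM\theta_0.$$
Choose $m$ large and then $\theta_0$ small. $\blacksquare$

## 4 Linearizing Effect of Spatial Averaging at Finite Resolution

### 4.1 Problem Formulation

Following [1], consider the population
$$x_i(t+1)=f_i\big(x_{\mathcal N_i}(t),w_i(t)\big),\qquad i=1,2,\dots,\tag{4}$$
where $w_i$ is noise and $\mathcal N_i$ consists of the indices within a fixed distance $\tau$ of $i$. Fix $t$. Let $u_i$ and $y_i$ be the centered versions of $x_i(t+1)$ and $(x_i(t),w_i(t))$, and let $z_i=(u_i,y_i)\in\mathbb R^d$. The population averages are
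$$(\bar u,\bar y)=S_N/\sqrt{v(N)}.$$
The following elementary example shows why the precision with which $\bar y$ is observed has to be limited.

**Example 4.1** ***(Exact observation).*** Let the $x_i(t)$ be independent and uniform on $\{0,1,\sqrt2\}$, and let $x_i(t+1)=x_i(t)^2$. The sum of the states determines how often each value occurs, so $\mathbb E[\bar u|\bar y]=\bar u$. Yet $x^2$ is not affine on these three points, so the error of linear prediction is a positive constant independent of $N$. $\square$

**Definition 4.2** ***(Sensor and nonlinear gain).*** A *resolution* is a sequence of integers $k_N\to\infty$ with $k_N/N\to0$. Let $\nu$ be a centered random vector, independent of the population, whose law is fixed and has a density and finite variance. The sensor reading is
$$Y=\bar y+\sigma_N\nu,\qquad\sigma_N^2=v(k_N)/v(N).$$
If $\mathbf K_NY$ is the best linear predictor of $\bar u$, the *nonlinear gain* is
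$$G_N=\mathbb E\big|\mathbb E[\bar u|Y]-\mathbf K_NY\big|^2=\operatorname{lmmse}(\bar u|Y)-\operatorname{mmse}(\bar u|Y).\qquad\square$$

By (2), $\sigma_N\to0$. If $\nu$ is uniform on the unit ball, then $\mathbb E[\bar u|Y=y]=\mathbb E\big[\bar u\,\big|\,|\bar y-y|\le\sigma_N\big]$. Conditioning on balls is therefore a special case.

**Assumption 4.3** ***(Standing assumptions).***

- (B1) The $z_i$ are uniformly bounded.
- (B2) For all long intervals $I$, $\operatorname{Cov}(S_I)\preceq C_1v(|I|)\,\mathrm{Id}$ and $\operatorname{Cov}(\sum_{i\in I}y_i)\succeq c_1v(|I|)\,\mathrm{Id}$.
- (B3) The sequence $\{z_i\}$ satisfies $\varrho\le r$ for a rate $r$. $\square$

One may impose (B3) on $\{y_i\}$ instead. This shifts the rate by $2\tau$ and changes $\Lambda(k_N,N)$ by $o(1)$. When the hypotheses of [1, Thm 4.8] also hold, $\mathbf K_N$ converges to the matrix $[\mathbf A_\infty(t)\ \ \mathbf B_\infty(t)]$ of that theorem. Thus $G_N\to0$ is its conclusion, in mean square and at resolution $k_N$.

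**Problem 1** ***(Limits of linearization).*** Determine the rates $r$ and resolutions $k_N$ for which (B1)–(B3) force $G_N\to0$. $\square$

The answer depends only on
$$\lambda=\limsup_{N\to\infty}\Lambda(k_N,N)\in[0,\infty].$$

### 4.2 Entropy Growth Under Maximal Correlation

Let $Z\in\mathbb R^d$ be independent of everything else, with density $g(x)=c_d(1+|x|)^{-d-3}$. It has finite moments of all orders below $3$. For square-integrable $X$ put
$$H_\delta(X)=H(X+\delta Z),$$
which is finite. Since $g(x+a)\le(1+|a|)^{d+3}g(x)$, the density $p$ of $X+Z$ satisfies
$$|\log p(x+a)-\log p(x)|\le(d+3)\log(1+|a|).\tag{5}$$
The next lemma is an instance of the Wasserstein continuity of entropy [18].

**Lemma 4.4** ***(Continuity of smoothed entropy).*** *For square-integrable $X,X'$ on a common probability space,*
$$|H_\delta(X)-H_\delta(X')|\le(d+3)\,\mathbb E|X-X'|/\delta.$$

*Proof.* By scaling, take $\delta=1$. If $p'$ is the density of $X'+Z$, then nonnegativity of relative entropy and (5) give
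$$H_1(X)\le-\mathbb E\log p'(X+Z)\le H_1(X')+(d+3)\mathbb E|X-X'|.$$
Now exchange $X$ and $X'$. $\blacksquare$

The following inequality is the core of the upper bound. Adding a weakly correlated block moves the entropy toward its value at the next coarser resolution. The loss is *quadratic* in the correlation.

**Lemma 4.5** ***(One-step entropy inequality).*** *Let $X,A\in\mathbb R^d$ be bounded, with $\rho(\sigma(X),\sigma(A))\le\varepsilon$. Suppose that $\mathbb E(1+|A|)^{2d+6}\le b$, and that the characteristic function of $A$ satisfies*
$$1-|\varphi_A(\theta)|^2\ge b^{-1}\min\{1,|\theta|^2\}\qquad(|\theta|\le\Theta).$$
*There are $\gamma\in(0,1)$ and $C$, depending only on $d$ and $b$, such that*
$$H_1(X+A)\ge(1-\gamma)H_1(X)+\gamma H_2(X)-C(\varepsilon^2+\Theta^{-2}).\tag{6}$$
*Moreover, $H_1(X)\ge H_2(X)-C$ for every bounded $X$.*

*Proof.* Let $p$ be the density of $X+Z$, let $\psi=\sqrt p$, and let $\hat\psi$ be its unitary Fourier transform. Put
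$$\mathcal E=\int\min\{1,|\theta|^2\}\,|\hat\psi(\theta)|^2d\theta\le1.$$
Plancherel's theorem and (5) give
$$\|\psi(\cdot+a)-\psi\|_2^2\le(4+|a|^2)\mathcal E,\qquad\|\nabla\psi\|_2\le C.\tag{7}$$
If $B$ is square-integrable and independent of $(X,Z)$, and $p_B$ is the density of $X+Z+B$, then
$$H(p_B)-H(p)=\mathbb E\,D\big(p(\cdot-B)\,\|\,p_B\big)\le\mathbb E\,D\big(p(\cdot-B)\,\|\,p\big).\tag{8}$$

*Step 1: changing the resolution.* For $s>0$,
$$s\log s-s+1\le C(1+|\log s|)(\sqrt s-1)^2.$$
Together with (5) and (7), this yields
$$D\big(p(\cdot-a)\|p\big)\le C\big(1+\log(1+|a|)\big)(4+|a|^2)\mathcal E.$$
Apply (8) with $B=2Z'$, where $Z'$ is an independent copy of $Z$. Since $H_2(X)\le H(X+Z+2Z')$, we obtain
$$H_2(X)-H_1(X)\le C\mathcal E.\tag{9}$$
This proves the last assertion of the lemma.

*Step 2: adding an independent block.* Let $A'$ be a copy of $A$ independent of $(X,Z)$, and let $\bar p$ be the density of $X+A'+Z$. Relative entropy dominates the squared $L^2$ distance between square roots of densities. Hence, by (8),
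$$\begin{aligned}H(\bar p)-H(p)&\ge\mathbb E\big\|\psi(\cdot-A')-\sqrt{\bar p}\big\|_2^2\ge\mathbb E\big\|\psi(\cdot-A')-\mathbb E\psi(\cdot-A')\big\|_2^2\\&=\int(1-|\varphi_A|^2)|\hat\psi|^2\ge\mathcal E/b-C\Theta^{-2}.\end{aligned}\tag{10}$$
The last step uses $\int_{|\theta|>\Theta}|\hat\psi|^2\le\Theta^{-2}\|\nabla\psi\|_2^2$.

*Step 3: the cost of dependence.* The vector $W=A+Z$ has density $\bar g(w)=\mathbb Eg(w-A)$. Its conditional density given $X$ is $g_X(w)=\mathbb E[g(w-A)|X]$. The moment assumption and Jensen's inequality give
$$cg\le\bar g\le Cg,\qquad\mathbb Eg(w-A)^2\le Cg(w)^2.$$
The correlation assumption gives $\operatorname{Var}g_X(w)\le\varepsilon^2\,\mathbb Eg(w-A)^2$. Therefore
$$\chi^2:=\int\frac{\operatorname{Var}g_X(w)}{\bar g(w)}\,dw\le C\varepsilon^2.$$
This is the chi-square divergence of the law of $(X,W)$ from the product of its marginals. By data processing, the density $\tilde p$ of $X+W$ satisfies $D(\tilde p\|\bar p)\le\chi^2$.

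Put $f=\log\bar p$ and $m(X)=\int f(X+w)g(w)\,dw$. Since $g_X-\bar g$ has integral zero,
$$H(\bar p)-H(\tilde p)=D(\tilde p\|\bar p)+\mathbb E\int\big(f(X+w)-m(X)\big)\big(g_X(w)-\bar g(w)\big)dw.$$
By Cauchy–Schwarz and $\bar g\le Cg$, the last term is at most $C\varepsilon\sqrt V$, where
$$V=\mathbb E\big(f(X+Z)-f(X+Z')\big)^2.$$
One of $|w|$ and $|w+a|$ is at least $|a|/2$, so $g(w)g(w+a)\le Cg(a)\big(g(w)+g(w+a)\big)$. Also $p\le C\bar p$, because $g\le C\bar g$. It follows that
$$V\le C\int g(a)\int\big(f(x+a)-f(x)\big)^2\big(\bar p(x+a)+\bar p(x)\big)\,dx\,da.$$
Using $(s+1)\log^2s\le C(1+\log^2s)(\sqrt s-1)^2$ and (5) for $\bar p$, the inner integral is at most
$$C\big(1+\log^2(1+|a|)\big)\,\big\|\sqrt{\bar p}(\cdot+a)-\sqrt{\bar p}\big\|_2^2.$$
Convolution does not increase Hellinger distance, so (7) bounds the last squared norm by $(4+|a|^2)\mathcal E$. Thus $V\le C\mathcal E$, and
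$$H(\tilde p)\ge H(\bar p)-C\varepsilon^2-C\varepsilon\sqrt{\mathcal E}.\tag{11}$$

Combining (10) and (11), and using $C\varepsilon\sqrt{\mathcal E}\le\mathcal E/(2b)+C'\varepsilon^2$, we get
$$H_1(X+A)-H_1(X)\ge\frac{\mathcal E}{2b}-C(\varepsilon^2+\Theta^{-2}).$$
Now (9) gives (6). $\blacksquare$

### 4.3 An Entropic Central Limit Theorem

We apply Lemma 4.5 at each dyadic resolution. The finer the resolution, the closer to the end of the sequence are the blocks that we use.

**Theorem 4.6** ***(Entropic CLT at finite resolution).*** *Let $\{z_i\}$ be regular with rate $r$, let $k_N$ be a resolution, and let $\delta=\alpha\sqrt{v(k_N)}$ for a fixed $\alpha>0$. Then*
$$\limsup_{N\to\infty}\Big[\tfrac12\log\det\big(2\pi e\operatorname{Cov}(S_N)\big)-H_\delta(S_N)\Big]\le C\lambda,$$
*where $C$ depends only on $d,c_1,C_1$.*

*Proof.* Fix a small $\eta>0$ and let $N$ be large. Put $\delta_j=2^j\delta$, and let $J$ be the largest index with $\delta_J\le\eta\sqrt{v(N)}$. Define block lengths, gap lengths and numbers of steps by
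$$L_j=L(\delta_j),\qquad m_j=2^j\lceil\eta L_0\rceil,\qquad s_j=\lfloor1/\eta\rfloor+J-j.$$
By (3), $L_0\sim\alpha^2k_N$, $L_{j+1}\ge3L_j$ and $L_J\le2\eta^2N$. In particular, $m_j/L_j\le2\eta(2/3)^j\le1$.

For $n\ge1$ put $n'=n+m_j+L_j$. Apply Lemma 4.5 with
$$X=S_n/\delta_j,\qquad A=S_{(n+m_j,\,n']}/\delta_j,\qquad\varepsilon=r(m_j),\qquad\Theta=\theta_0\delta_j.$$
Its hypotheses follow from Lemma 3.3. Restoring the gap by Lemma 4.4 and (2), we obtain
$$H_{\delta_j}(S_{n'})\ge(1-\gamma)H_{\delta_j}(S_n)+\gamma H_{\delta_{j+1}}(S_n)-e_j,\tag{12}$$
where
$$e_j=C\Big[r(m_j)^2+(\theta_0\delta_j)^{-2}+\big(\eta(2/3)^j\big)^{1/4}\Big].$$

By monotonicity, $r(m_j)^2\le2\sum_{m_j/2<n\le m_j}r(n)^2/n$, and these ranges of summation are disjoint. Only boundedly many $j$ have $m_j<2k_N$, and they contribute $o(1)$ because $m_0\to\infty$. Hence
$$\sum_{j<J}e_j\le C\Lambda(k_N,N)+C\eta^{1/4}+o(1).\tag{13}$$

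Define $N_0=N$ and $N_{j+1}=N_j-2s_jL_j$. Then
$$N-N_J\le2L_J\sum_{i\ge1}(\lfloor1/\eta\rfloor+i)3^{-i}\le6\eta N.$$
Let
$$F_j=\min_{N_j\le n\le N}H_{\delta_j}(S_n).$$
Every $n\in[N_j,N]$ is reached by $s_j$ steps of length $m_j+L_j$ that stay within $[N_{j+1},N]$. At the starting index, $H_{\delta_j}-F_{j+1}\ge-C$ by the last assertion of Lemma 4.5. By (12), each step takes a lower bound $x$ on this difference to the lower bound $(1-\gamma)x-e_j$. Therefore
$$F_j\ge F_{j+1}-C(1-\gamma)^{s_j}-e_j/\gamma.$$
Summing over $j$ and using (13),
$$H_\delta(S_N)=F_0\ge F_J-C\Lambda(k_N,N)-C\eta^{1/4}-o(1).\tag{14}$$

It remains to estimate $F_J=H_{\delta_J}(S_n)$, where $(1-6\eta)N\le n\le N$. From any subsequence, extract a further one on which $n/N$ converges and
$$\operatorname{Cov}(S_N)/v(N)\to\Sigma,\qquad\operatorname{Cov}(S_n)/v(N)\to\Sigma'.$$
By (2), $\|S_N-S_n\|_2^2\le(C\eta^{1/2}+o(1))v(N)$. Thus $\|\Sigma-\Sigma'\|\le C\eta^{1/4}$, while $\Sigma\succeq c_1\mathrm{Id}$.

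By Lemma 3.3, $S_n/\sqrt{v(N)}$ converges in distribution to $\xi\sim\mathcal N(0,\Sigma')$. Its second moments are bounded, so a suitable coupling gives convergence in $L^1$. Since $\delta_J/\sqrt{v(N)}\ge\eta/2$, Lemma 4.4 and the fact that independent noise increases entropy give
$$F_J\ge\tfrac d2\log v(N)+H(\xi)-o(1)\ge\tfrac12\log\det\big(2\pi e\operatorname{Cov}(S_N)\big)-C\eta^{1/4}-o(1).$$
Insert this in (14) and let $\eta\to0$. $\blacksquare$

### 4.4 Asymptotic Linearity Under Spatial Averaging

**Theorem 4.7** ***(Upper bound on the nonlinear gain).*** *Under (B1)–(B3), for every resolution and every sensor as in Definition 4.2,*
$$\limsup_{N\to\infty}G_N\le C\lambda,$$
*where $C$ depends only on $d,c_1,C_1$.*

*Proof.* We first reduce to a regular sequence. To each coordinate of $\{u_i\}$, add a separate independent copy of the first coordinate of the whole sequence $\{y_i\}$. This changes neither $\mathbb E[\bar u|Y]$ nor $\mathbf K_N$, and by (1) it preserves (B3). In a unit direction $(\theta_u,\theta_y)$, the variance of the new block sum is at least
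$$v(|I|)\Big[\big(\sqrt{c_1}\,|\theta_y|-\sqrt{C_1}\,|\theta_u|\big)_+^2+c_1|\theta_u|^2\Big]\ge c\,v(|I|).$$
So we may assume that $\{z_i\}$ is regular.

Fix $\alpha>0$ and put $(U,V)=(\bar u,\bar y)+\alpha\sigma_NZ$. By Theorem 4.6 and $\sigma_N\to0$, the quantity
$$D_N=\tfrac12\log\det\big(2\pi e\,\Sigma_N\big)-H(U,V),$$
where $\Sigma_N$ is the covariance matrix of the vector $(U,V)$, satisfies $\limsup D_N\le C\lambda$.

Let $\Sigma_{\rm lin}\succeq\Sigma_{\rm opt}$ be the error covariances of the best linear and the best unrestricted predictor of $U$ from $V$. We have $\det\Sigma_N=\det\operatorname{Cov}(V)\det\Sigma_{\rm lin}$. Bounding $H(V)$ and $H(U|V)$ by Gaussian entropies gives
$$D_N\ge\frac12\log\frac{\det\Sigma_{\rm lin}}{\det\Sigma_{\rm opt}}\ge\frac{\operatorname{tr}(\Sigma_{\rm lin}-\Sigma_{\rm opt})}{2\|\Sigma_{\rm lin}\|}.$$
The differences $U-\bar u$, $V-\bar y$ and $Y-\bar y$ tend to zero in $L^2$, and $\operatorname{Cov}(\bar y)\succeq c_1\mathrm{Id}$. Consequently,
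$$\limsup_{N\to\infty}\big[\operatorname{lmmse}(\bar u|Y)-\operatorname{mmse}(\bar u|V)\big]\le C\lambda.\tag{15}$$

To pass to the given sensor, put $Y'=V+\sigma_N\nu$. Extra independent noise cannot improve prediction, so $\operatorname{mmse}(\bar u|V)\le\operatorname{mmse}(\bar u|Y')$. Let $\pi(\alpha)$ be the total variation distance between $\nu$ and $\nu+\alpha Z_y$, where $Z_y$ is the $y$-part of $Z$. Because $\nu$ has a density, $\pi(\alpha)\to0$ as $\alpha\to0$. Couple the two noises, independently of the population, so that $Y=Y'$ outside an event of probability $\pi(\alpha)$.

Let $f_R(Y)$ be the projection of $\mathbb E[\bar u|Y]$ onto the ball of radius $R\ge1$. As $\mathbb E|\bar u|^4\le C$, the projection changes this predictor by at most $C/R$ in $L^2$. Hence
$$\operatorname{mmse}(\bar u|Y')\le\mathbb E|\bar u-f_R(Y')|^2\le\operatorname{mmse}(\bar u|Y)+C/R+CR^2\pi(\alpha).$$
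Combine this with (15), then let $\alpha\to0$ and $R\to\infty$. $\blacksquare$

## 5 Persistence of Nonlinearity Under Spatial Averaging

We now show that Theorem 4.7 cannot be improved. The idea is to store a little information about the next macroscopic state at each dyadic scale of the present one. A predictor can add up the information from all scales. Maximal correlation, in contrast, is governed by the largest single contribution.

### 5.1 Mixing of Tilted Sequences

Under a reference law $P$, let $a_1,\dots,a_\ell,b_1,\dots,b_\ell$ be independent and uniform on $\{-1,0,1\}$. Put
$$S=\sum_{i=1}^\ell a_i,\qquad X=\frac1{\sqrt{2\ell/9}}\sum_{i=1}^\ell\big(b_i^2-\tfrac23\big).$$
In this subsection, $S_B$ and $X_B$ denote the parts of these sums indexed by a set $B$.

**Lemma 5.1** ***(Maximal correlation under a multiscale tilt).*** *Let $q=2^J$, with $J\ge1$ and $q^2\le\ell$. Let $\Psi:\mathbb R\times\mathbb Z\to\mathbb R$ be bounded and $q$-periodic in its second argument. Suppose that, for all $x,x',s$,*

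*(i) $1+\Psi\ge\mu>0$, $\ \mathbb E_P\Psi(X,s)=0$, and $\sum_{s'=1}^q\Psi(x,s')=0$;*

*(ii) $|\Psi(x,s+2^{j-1})-\Psi(x,s)|\le\varepsilon_j$ for $1\le j\le J$;*

*(iii) $|\Psi(x,s)-\Psi(x',s)|\le\varepsilon_J\,q^{-1}\sqrt\ell\,|x-x'|$.*

*Let $Q=(1+\Psi(X,S))P$. If $A,B\subset[1,\ell]$ are disjoint and at least $n-1$ indices belong to neither, then under $Q$ the maximal correlation between $(a_i,b_i)_{i\in A}$ and $(a_i,b_i)_{i\in B}$ is at most*
$$C\mu^{-1}\max_{1\le j\le J}\varepsilon_j\exp(-cn4^{-j}),$$
*with absolute constants $c,C$.*

*Proof.* By (i), $Q$ is a probability law. Assume $|A|\ge|B|$, and move half of the remaining indices, rounded down, into $A$. This can only increase the maximal correlation. Now $|A|\ge\ell/3$, and the set $O$ of omitted indices has $|O|\ge(n-1)/2$. For a sufficiently small absolute $c$, put
$$\varepsilon=\max_j\varepsilon_j\exp(-c|O|4^{-j}).$$

Let $F$ and $G$ be functions of the variables in $A$ and $B$. Center $F$ under $Q$ and $G$ under $P$. Then $\operatorname{Cov}_Q(F,G)=\mathbb E_P[FG\Psi]$. From here on, expectations and norms refer to $P$. Since $Q\ge\mu P$,
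$$\|F\|_2^2\le\mu^{-1}\operatorname{Var}_QF,\qquad\|G\|_2^2\le\mu^{-1}\operatorname{Var}_QG.$$
It is therefore enough to prove
$$|\mathbb E[FG\Psi(X,S)]|\le C\varepsilon\|F\|_2\|G\|_2.\tag{16}$$

Write $\mathrm e(x)=e^{2\pi ix}$. The function $\varphi(\theta)=\mathbb E\,\mathrm e(\theta a_1)=(1+2\cos2\pi\theta)/3$ satisfies $|\varphi(\theta)|\le e^{-c\theta^2}$ for $|\theta|\le1/2$. Fourier inversion modulo $q$ then gives
$$\max_sP\{S_A\equiv s\}\le\frac Cq,\qquad\sum_{s=1}^q\Big|P\{S_E\equiv s\}-\frac1q\Big|\le Ce^{-c|E|/q^2}\tag{17}$$
for every index set $E$. The second bound is trivial when $|E|<q^2$.

Decompose $G=G_0+G_1$, where $G_0=\mathbb E[G\,|\,b_i:i\in B]$.

*The part $G_0$.* This variable is centered and independent of $(F,X-X_B,S)$. We may thus replace $\Psi(X,S)$ by $\Psi(X,S)-\Psi(X-X_B,S)$. For fixed $b$, this difference has mean zero over a period in $S$. By (iii), it is bounded by $\varepsilon_Jq^{-1}\sqrt\ell\,|X_B|$. Average it over the $a_i$ with $i\in B\cup O$, using (17). Since $\|X_B\|_2=\sqrt{|B|/\ell}$,
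$$|\mathbb E[FG_0\Psi]|\le C\varepsilon_J\frac{\sqrt{|B|}}q\,e^{-c(|B|+|O|)/q^2}\|F\|_2\|G_0\|_2\le C\varepsilon\|F\|_2\|G\|_2.$$

*The part $G_1$.* Condition on all the $b_i$. Then $X$ is fixed and $G_1$ is centered. Expand
$$\Psi(X,s)=\sum_\theta\hat\Psi(\theta)\,\mathrm e(\theta s),\qquad\theta\in q^{-1}\mathbb Z\cap(-\tfrac12,\tfrac12].$$
The zero coefficient vanishes. The other frequencies lie in the bands $\mathcal I_j=\{2^{-j-1}<|\theta|\le2^{-j}\}$, $1\le j\le J$. On $\mathcal I_j$ we have $|\mathrm e(2^{j-1}\theta)-1|^2\ge2$. Parseval's identity and (ii) therefore give
$$\sum_{\theta\in\mathcal I_j}|\hat\Psi(\theta)|^2|\varphi(\theta)|^{2|O|}\le\varepsilon^2.$$
Put $\hat G(\theta)=\mathbb E[G_1\mathrm e(\theta S_B)]$. Averaging over $B$ and $O$,
$$\mathbb E[FG_1\Psi]=\mathbb E\Big[F\sum_\theta\hat\Psi(\theta)\varphi(\theta)^{|O|}\hat G(\theta)\,\mathrm e(\theta S_A)\Big].$$
By Cauchy–Schwarz, the first bound in (17) and Parseval's identity,
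$$|\mathbb E[FG_1\Psi]|^2\le C\varepsilon^2\|F\|_2^2\sum_{j=1}^J|\hat G(\theta_j)|^2,$$
where $\theta_j$ maximizes $|\hat G|$ on $\mathcal I_j$.

We claim that the last sum is at most $C\|G_1\|_2^2$. Let $t_j=2^{-j}\sqrt{|B|}$. Since $G_1$ is centered,
$$|\hat G(\theta_j)|\le\|G_1\|_2\,\|\mathrm e(\theta_jS_B)-1\|_2\le Ct_j\|G_1\|_2.$$
This handles the indices with $t_j\le1$.

Split the other indices by parity. For $i<j$ of the same parity, $\theta_i-\theta_j$ is at distance at least $2^{-i-2}$ from $\mathbb Z$. Hence
$$\big|\mathbb E\,\mathrm e\big((\theta_i-\theta_j)S_B\big)\big|\le e^{-ct_i^2}.$$
At most $\log_2t_i$ indices $j>i$ have $t_j>1$. In each parity class, the off-diagonal entries of the Gram matrix of the functions $\mathrm e(\theta_jS_B)$ thus have total absolute value at most
$$2\sum_{t_i>1}e^{-ct_i^2}\log_2t_i\le C.$$
The Gram matrix has bounded norm, which proves the claim. Averaging over the $b_i$ by Cauchy–Schwarz completes the proof of (16). $\blacksquare$

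### 5.2 Encoding the Next State in a Lacunary Series

**Lemma 5.2** ***(One segment of the population).*** *Let $r$ be a doubling rate and let $\epsilon\in(0,1)$. There is $c_\epsilon>0$, depending only on $\epsilon$ and $c_0$, with the following property. Consider any sequence of pairs $k\le\ell$ with $k\to\infty$ and $\liminf\Lambda(k,\ell)>0$. For all large pairs there are a law $Q$ of $(a_i,b_i)_{i\le\ell}$ and a function $F:\mathbb R\to\mathbb R$ such that:*

*(i) The variables in two disjoint index sets that together omit at least $n-1$ indices have maximal correlation at most $r(n)$.*

*(ii) All $a_i,b_i$ are centered and $\mathbb E_QX=o(1)$. For every index set $I$, the sums of $a_i$, $b_i$ and $b_i^2$ over $I$ are uncorrelated. Their variances are $\frac23|I|$, $(\frac23+o(1))|I|$ and $(\frac29+o(1))|I|$, uniformly in $I$.*

*(iii) The Lipschitz constant of $F$ is $o(k^{-1/2})$, and*
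$$\mathbb E_Q\big(X-F(S)\big)^2\le1-(1-\epsilon)\min\{1,c_\epsilon\Lambda(k,\ell)\}+o(1).$$

*Proof.* *Step 1: the series.* Define
$$\mathcal J=\{j:k\le4^j\le\ell\,r(4^j)^3\},\qquad R^2=\sum_{j\in\mathcal J}r(4^j)^2.$$
If $k\le4^j\le\ell$ and $j\notin\mathcal J$, then $r(4^j)^2\le r(k)(4^j/\ell)^{1/3}$. Grouping the terms of $\Lambda$ between consecutive powers of $4$ gives
$$\Lambda(k,\ell)\le3R^2+Cr(k).\tag{18}$$
In particular, $R$ is bounded away from zero and $r(k)/R\to0$. Let $J=\max\mathcal J$ and $q=2^J$, so that $q^2/\ell\le r(k)^3\to0$. Put
$$T(s)=\sqrt2\sum_{j\in\mathcal J}\beta_j\cos\frac{2\pi s}{2^j},\qquad\beta_j=\frac{r(4^j)}R.\tag{19}$$
This function is even and $q$-periodic. A shift by $2^{j-1}$ leaves the terms of index below $j$ unchanged. Summing geometric series, we get
$$|T(s+2^{j-1})-T(s)|\le C\frac{r(4^j)}R\quad(j\ge1),\qquad\|T'\|_\infty\le\frac{Cr(k)}{R\sqrt k}.\tag{20}$$

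We recall the argument of [13] that $T(U)$ is asymptotically standard normal when $U$ is uniform on $[0,q)$. Let $T_j$ be the terms of $T(U)$ and fix $\theta\in\mathbb R$. The product $\prod_j(1+i\theta T_j)$ has modulus at most $e^{\theta^2}$. It has mean $1$, because a nonempty signed sum of distinct powers of $2$ never vanishes. Also, $\max_j|T_j|\to0$ uniformly, and $\sum_jT_j^2\to1$ in $L^2$ by orthogonality. The expansion $e^{ix}=(1+ix)\exp(-x^2/2+O(|x|^3))$ now gives $\mathbb Ee^{i\theta T(U)}\to e^{-\theta^2/2}$.

By (20), the same limit holds when $U$ is uniform on the integers modulo $q$, which we assume from now on. By (17), it also holds for $T(S)$. Under $P$, the pair $(X,T(S))$ thus converges to two independent standard normal variables.

*Step 2: the tilt.* Let $\kappa$ be smooth, positive and $1$-periodic, with $\int_0^1\kappa=1$. Put
$$K(x,y)=\kappa\big(\Phi(x)-\Phi(y)\big).$$
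The law $K(x,y)\,d\Phi(x)\,d\Phi(y)$ has standard normal marginals. It converges to the diagonal coupling as $\kappa$ concentrates near the integers. Fix $\kappa$ so that $(x-y)^2$ has mean at most $\epsilon$ under this law. The kernel $K$ is bounded and Lipschitz.

With $X$ distributed as under $P$ and $U$ independent of it, define
$$\Psi_0(x,s)=K(x,T(s))-\mathbb EK(X,T(s))-\mathbb EK(x,T(U))+\mathbb EK(X,T(U)).$$
Weak convergence is uniform over bounded families of uniformly Lipschitz functions. Each of the three expectations therefore tends to $1$ uniformly, and
$$\Psi_0(x,s)=K(x,T(s))-1+o(1)\quad\text{uniformly in }x,s.\tag{21}$$
For a small constant $c_*>0$, to be chosen next, put
$$\omega=\min\{1,c_*R\},\qquad\Psi=\omega\Psi_0,\qquad Q=(1+\Psi(X,S))P.$$

*Step 3: mixing.* Hypothesis (i) of Lemma 5.1 holds with $\mu=\frac12\min\kappa$, by the double centering and (21). By (20), hypothesis (ii) holds with $\varepsilon_j=C_\kappa c_*r(4^j)$. Hypothesis (iii) holds for large $k$, because the Lipschitz constant of $\Psi$ in $x$ is bounded and
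$$q/\sqrt\ell\le r(4^J)^{3/2}\le r(k)^{1/2}\,r(4^J).$$
Since $r$ is doubling, $r(4^j)\le C(1+n4^{-j})^pr(n)$ for some $C,p$ depending only on $c_0$. Hence
$$\max_jr(4^j)e^{-cn4^{-j}}\le Cr(n).$$
Choosing $c_*$ small in terms of $\kappa$ and $c_0$ proves (i).

*Step 4: variances.* The marginal law of $(a_i)$ is the same under $Q$ and $P$, because $\mathbb E_P\Psi(X,s)=0$. The marginal law of $(b_i)$ has density $1+o(1)$, uniformly, with respect to its law under $P$. This follows from (17) and the zero mean of $\Psi$ over a period. Thus $\mathbb E_QX=o(1)$, and the variance of every function of $(b_i)$ changes by a factor $1+o(1)$.

The law $Q$ is invariant under changing the signs of all the $a_i$, since $\Psi$ is even in $s$. It is also invariant under changing the sign of any one $b_i$. These symmetries give the zero means and zero correlations in (ii).

*Step 5: prediction.* Under the law $(1-\omega+\omega K)\,d\Phi\,d\Phi$, the mean of $xy$ is at least $\omega(1-\epsilon/2)$. The mean of $(x-\omega y)^2$ is therefore at most $1-(1-\epsilon)\omega^2$.

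Let $[y]_m$ denote $y$ clipped to $[-m,m]$. For fixed $m$, the expectation $\mathbb E_Q(X-\omega[T(S)]_m)^2$ differs by $o(1)$ from the corresponding expectation under the preceding law. This follows from Step 1, (21) and the boundedness of $\mathbb E_PX^4$. Let $m\to\infty$ sufficiently slowly and put $F=\omega[T]_m$. Then
$$\mathbb E_Q(X-F(S))^2\le1-(1-\epsilon)\omega^2+o(1).$$
By (18) and (20), statement (iii) holds with $c_\epsilon=c_*^2/3$. $\blacksquare$

### 5.3 A Population With Nonlinear Average Dynamics

Consider identical, uncoupled subsystems with states in $\mathbb R^3$, noises in $\{-1,0,1\}^2$, and dynamics
$$x_i(t+1)=\big(w_{i,1}(t),\ w_{i,2}(t),\ x_{i,2}(t)^2\big).\tag{22}$$

**Theorem 5.3** ***(Lower bound on the nonlinear gain).*** *Let $r$ be a doubling rate and let $k_N$ be a resolution. There is a noise process, i.i.d. in time, for which the time-stationary solution of (22) satisfies (B1)–(B3) with $h=1$ and absolute constants $c_1,C_1$. At every time and for every sensor as in Definition 4.2,*
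$$\limsup_{N\to\infty}G_N\ge c\min\{1,\lambda\},$$
*where $c>0$ depends only on $c_0$. The third coordinate of $\bar u$ is uncorrelated with $Y$ for every $N$. If $\lambda=\infty$, then along a subsequence*
$$\operatorname{lmmse}(\bar u|Y)\to\tfrac29,\qquad\operatorname{mmse}(\bar u|Y)\to0.$$

*Proof.* If $\lambda=0$, take independent uniform noises. Otherwise, put $\epsilon_s=1/2$ if $\lambda<\infty$, and $\epsilon_s=1/(s+1)$ if $\lambda=\infty$. Choose $0=N_0<N_1<\cdots$ inductively from a subsequence on which $\Lambda(k_N,N)\to\lambda$. On the segment $(N_{s-1},N_s]$, use the law and the function $F_s$ of Lemma 5.2 with
$$k=k_{N_s},\qquad\ell=N_s-N_{s-1},\qquad\epsilon=\epsilon_s.$$
Take $N_s$ so large that $N_{s-1}\le k$ and that the $o(1)$ terms in that lemma, including $\sqrt k\operatorname{Lip}(F_s)$, are at most $1/(10s)$ in absolute value. If $\lambda=\infty$, also require $c_{\epsilon_s}\Lambda(k,\ell)\ge1$. Then $\ell/N_s\to1$ and $\Lambda(k,\ell)\to\lambda$.

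Make the segments independent. This defines an infinite sequence $(a_i,b_i)$. Let $w(t)$, $t\ge-2$, be independent copies of it, and put
$$x_i(t)=\big(w_{i,1}(t-1),\ w_{i,2}(t-1),\ w_{i,2}(t-2)^2\big).$$
This is a bounded, time-stationary solution of (22).

Suppose that two index sets are at distance at least $n$. Every segment that meets both contains at least $n-1$ indices belonging to neither. Lemma 5.2(i) and (1), applied across segments and times, give (B3).

By Lemma 5.2(ii), the interval sums of the six variables
$$w_{i,1}(t),\quad w_{i,2}(t),\quad w_{i,1}(t-1),\quad w_{i,2}(t-1),\quad w_{i,2}(t-1)^2,\quad w_{i,2}(t-2)^2\tag{23}$$
are uncorrelated, with variances between $|I|/10$ and $|I|$. This gives (B2). It also shows that $\bar u_3$ is uncorrelated with $Y$, so
$$\operatorname{lmmse}(\bar u_3|Y)=\operatorname{Var}(\bar u_3)\to\tfrac29.$$

Now take $N=N_s$, and let $X,S$ be the sums over the last segment of $w(t-1)$. The earlier segments contain at most $k_N=o(N)$ indices. Hence
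$$\big\|\bar u_3-\tfrac{\sqrt2}3X\big\|_2\to0,\qquad\big\|\sqrt N\,Y_1-S\big\|_2=O\big(\sqrt{k_N}\big).$$
By the Lipschitz bound, $F_s(\sqrt N\,Y_1)-F_s(S)\to0$ in $L^2$. The predictor $\frac{\sqrt2}3F_s(\sqrt N\,Y_1)$ therefore gives
$$\operatorname{mmse}(\bar u_3|Y)\le\tfrac29\Big[1-(1-\epsilon_s)\min\{1,c_{\epsilon_s}\Lambda(k,\ell)\}\Big]+o(1).$$
The gain $G_N$ is at least the gain in this coordinate, which proves the lower bound. If $\lambda=\infty$, the right side tends to zero. The first two coordinates of $\bar u$ are coordinates of $\bar y$, so they are predicted linearly with vanishing error. $\blacksquare$

The example satisfies Assumptions (A1)–(A5) of [1]. Its noise is centered, bounded and independent of the current state, and (22) can be truncated outside the unit cube. The normalized covariances converge. The comparison of shifted and initial variances in (A2) follows from (23), with both variances vanishing in the same directions.

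The joint law of the averages consequently has a Gaussian limit, in which $\bar u_3$ is independent of $\bar y$. Nevertheless, when $\lambda=\infty$, along a subsequence $\bar u_3$ is asymptotically a deterministic function of the sensor reading, given by the series (19). The proof also bounds the correlation between arbitrary index sets at distance $n$. Replacing ρ-mixing by the ρ\*-mixing of [1], with subsystems at the integers, thus does not help.

### 5.4 The Boundary of Linearization

We can now answer Problem 1.

**Corollary 5.4** ***(Sharp criterion for linearization).*** *Let $r$ be a doubling rate.*

*(i) For a given resolution $k_N$, (B1)–(B3) force $G_N\to0$ if and only if*
$$\sum_{n=k_N}^N\frac{r(n)^2}n\to0.$$

*(ii) They force $G_N\to0$ at every resolution if and only if $\sum_nr(n)^2/n<\infty$.*

*Moreover, for every resolution there is a ρ-mixing population (22), satisfying (B1) and (B2), for which $\operatorname{mmse}(\bar u|Y)\to0$ and $\operatorname{lmmse}(\bar u|Y)\to2/9$ along a subsequence.*

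*Proof.* Part (i) combines Theorems 4.7 and 5.3. If the series in (ii) converges, then $\lambda=0$ for every resolution. If it diverges, then $\lambda=\infty$ when $k_N$ grows slowly enough.

For the last assertion, put $n_0=0$ and choose $n_s\ge2n_{s-1}$ with $4^{-s}\log(n_s/k_{n_s})\ge s$. The function equal to $2^{-s}$ on $(n_{s-1},n_s]$ is a doubling rate with $\lambda=\infty$. Apply Theorem 5.3. $\blacksquare$

**Example 5.5** ***(Logarithmic rates).*** For $r(n)=(1+\log n)^{-\beta}$, comparison with an integral gives the following.

| Exponent | Linearity is guaranteed exactly when |
|---|---|
| $\beta>1/2$ | $k_N$ is any resolution |
| $\beta=1/2$ | $k_N=N^{1-o(1)}$ |
| $0<\beta<1/2$ | $\log(N/k_N)=o\big((\log N)^{2\beta}\big)$ |

The decay rates $1/n$, $n^{-p}$ and $1/\log(1+n)$ discussed in [1, Thm 4.4] thus all guarantee linearity at every resolution, provided that (B1) and (B2) hold. For $\beta<1/2$, in contrast, a sensor with noise level $\sigma_N=N^{-0.01}$ can already reveal asymptotically deterministic nonlinear dynamics. $\square$

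## 6 Conclusions

We determined how finely the average of a bounded, nondegenerate ρ-mixing population can be observed before its linearity is no longer guaranteed. Each dyadic scale $n$ between the sensor's resolution and the population size can contribute an amount of order $r(n)^2$ to the advantage of nonlinear prediction. An entropy inequality bounds the advantage by the sum of these contributions. For doubling rates, a lacunary construction attains that order until the advantage saturates.

The criterion is a worst-case statement about one-step prediction. The lower bound holds along a subsequence of population sizes and uses spatially dependent, nonstationary noise. The upper bound concerns subsystems indexed along a line. We have not determined the corresponding boundary for spatially stationary populations or for populations embedded in higher dimensions.

## References

[1] S. Ahmed, H. F. Ahmed, and E. Nozari. On the emergence of linear behavior in large-scale dynamical systems via spatial averaging. arXiv preprint, September 2025.

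[2] E. Nozari et al. Macroscopic resting-state brain dynamics are best described by linear models. *Nature Biomedical Engineering*, 8:68–84, 2024.

[3] S. Ahmed and E. Nozari. On the linearizing effect of spatial averaging in large-scale populations of homogeneous nonlinear systems. *IEEE Conference on Decision and Control*, 2022.

[4] S. L. Zabell. A limit theorem for expectations conditional on a sum. *Journal of Theoretical Probability*, 6:267–283, 1993.

[5] Y. Wu and S. Verdú. Functional properties of minimum mean-square error and mutual information. *IEEE Transactions on Information Theory*, 58:1289–1301, 2012.

[6] I. A. Ibragimov. A note on the central limit theorem for dependent random variables. *Theory of Probability and Its Applications*, 20:135–141, 1975.

[7] M. Matsui. Can we further improve the central limit theorem for stationary ρ-mixing sequences? arXiv:2609.04638, 2026.

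[8] J. Dedecker, F. Merlevède, and E. Rio. Rates of convergence in the central limit theorem for martingales in the non stationary setting. arXiv:2101.06956, 2021.

[9] Y. Hafouta and J. Leppänen. Optimal CLT error bounds in the second order Wasserstein metric via Stein's method for weakly dependent sequences. arXiv:2610.30352, 2026.

[10] A. R. Barron. Entropy and the central limit theorem. *Annals of Probability*, 14:336–342, 1986.

[11] O. Johnson. Information inequalities and a dependent central limit theorem. 2001. arXiv:0810.0593.

[12] S. G. Bobkov and A. Marsiglietti. Entropic CLT for smoothed convolutions and associated entropy bounds. arXiv:1903.03666, 2019.

[13] R. Salem and A. Zygmund. On lacunary trigonometric series. *Proceedings of the National Academy of Sciences*, 33:333–338, 1947.

[14] S. Kakutani. On equivalence of infinite product measures. *Annals of Mathematics*, 49:214–224, 1948.

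[15] L. Carleson. On mappings, conformal at the boundary. *Journal d'Analyse Mathématique*, 19:1–13, 1967.

[16] R. C. Bradley. Basic properties of strong mixing conditions. A survey and some open questions. *Probability Surveys*, 2:107–144, 2005.

[17] N. H. Bingham, C. M. Goldie, and J. L. Teugels. *Regular Variation*. Cambridge University Press, 1987.

[18] Y. Polyanskiy and Y. Wu. Wasserstein continuity of entropy and outer bounds for interference channels. *IEEE Transactions on Information Theory*, 62:3992–4002, 2016.
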